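# Limits on the speed of multidimensional global extremum seeking for smooth plants with Lipschitz outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimising a Lipschitz map of $m$ inputs to accuracy $\mu$ requires order $\mu^{-m}$ samples in the worst case, and sampled-data extremum seeking spends a waiting time on each. This paper determines how much of this time an arbitrary causal controller can save as $\mu\to0$. The plants are exponentially stable, with Lipschitz outputs and Lipschitz Jacobians, and their linearisations have a known compact convex spectral set $K$. When the plant order is unrestricted, the optimal worst-case time is $\mu^{-m}\exp(-\sqrt{2mg\ln(1/\mu)})$ up to powers of $\ln(1/\mu)$, where $g$ is the Green function of the exterior of $K$ at the origin. For linear dynamics the constant $2$ becomes $4$. Both rates are attained by a controller whose sampling period tends to zero with $\mu$. When the order has a known and sufficiently large bound $n$, the optimal time is $\mu^{-m+\Theta(n^{-2}\ln n)}$.

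*Key words:* Extremum seeking control, global optimisation, lower bounds, input shaping, polynomial approximation.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $\Omega$ | The input set $[0,1]^m$ |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ | The Euclidean norm and the induced matrix norm |
| $\lVert\varphi\rVert_K$ | The maximum of $\lvert\varphi\rvert$ on $K$ |
| $\lVert\varphi\rVert_1$ | The sum of the moduli of the coefficients of a polynomial |
| $\mu$, $\Lambda$ | The required accuracy, and $\Lambda:=\ln(1/\mu)$ |

## 1 Introduction

An extremum seeking controller uses output measurements to find the best steady state of a plant whose model is unavailable. In the sampled-data approach of Teel and Popović (2001), each trial input is held until the transient has decayed, and the resulting sample is passed to an optimisation algorithm. Khong et al. (2013a) obtain a global, multivariable scheme of this type from the DIRECT method of Jones et al. (1993), and extend it to multiple units; see also Khong et al. (2013b). Their iteration bound is of order $\mu^{-m}$. Their waiting time grows as $\mu$ decreases, like $\ln(1/\mu)$ for exponentially stable plants.

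For a static Lipschitz map, order $\mu^{-m}$ evaluations are necessary (Nemirovski and Yudin, 1983), and instance-dependent refinements are known (Bachoc et al., 2021; Zhao, 2026). Such results do not bound the *time* needed for a dynamical plant, since a controller may move the input continuously and observe the whole transient. Indeed, fast gradient-based schemes exist for Wiener-type plants when some information on the linear part is available (Moase and Manzie, 2012; Palacios Roman et al., 2025). Those schemes do not address multiextremal Lipschitz maps. Fixed-time schemes (Poveda and Krstić, 2019) must still be slowed down relative to the plant.

This paper determines the limit for exponentially stable plants with Lipschitz Jacobians and Lipschitz outputs, whose linearisations have a known convex spectral set $K$. If the order is unrestricted and $M$ units are available, the optimal worst-case time is, up to powers of $\Lambda$,

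$$1+\frac{\mu^{-m}}{M}\exp\Big(-2\sqrt{\sigma mg\Lambda}\Big).$$

Here $g$ is a conformal constant of $K$, while $\sigma=1/2$ for nonlinear dynamics and $\sigma=1$ for linear dynamics. The average waiting time per steady-state sample can therefore tend to zero faster than any power of $1/\Lambda$, although the exponent $m$ cannot be lowered. For one unit of order at most $n$, with $n$ known and large, the exponent can be lowered by an amount of exact order $n^{-2}\ln n$. The lower bounds cover randomised controllers with continuous, noiseless measurements. Neither rate appears to have been identified before.

Several ingredients are established ones. Cancelling transients by delayed steps is input shaping (Singer and Seering, 1990). The cost of fast steering is studied by Seidman (1988). The link between steering a family of systems and polynomial approximation comes from ensemble control (Helmke and Schönlein, 2014), and the constant $g$ is familiar from Krylov subspace methods (Beckermann, 2005). The lower bounds use the classical device of hiding a narrow well. The contribution here is a count, from above and below, of how many *distinct equilibria* one input can visit per unit time.

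Section 2 formulates the problem. Section 3 analyses how rapidly steady states can be sampled, and Section 4 deduces the main theorem. Plants of bounded order are treated in Section 5, and Section 6 evaluates the rates in two examples.

## 2 The extremum seeking problem

**Assumption 1** *The set $K\subset\{z\in\mathbb C:\operatorname{Re}z<0\}$ is compact, convex, symmetric about the real axis, and has more than one point.*

Let $a:=-\max_K\operatorname{Re}z$ and $b:=\max_K|z|$, and note that $-a\in K$. Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disc, fixing $\infty$. Define

$$g:=\ln|\Phi(0)|>0 .$$

Fix also a constant $L\ge1$. The controller knows $m$, $K$ and $L$.

**Definition 2** *The class $\mathcal P_{1/2}$ consists of the plants*

$$\dot x=f(x,u),\qquad y=h(x),\qquad u(t)\in\Omega,$$

*of any finite order, with scalar output and the following properties.*

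*(i) The derivative of $f$ exists and is $L$-Lipschitz, and $h$ is $L$-Lipschitz.*

*(ii) There is an $L$-Lipschitz map $\ell$ on $\Omega$ with $f(\ell(v),v)=0$. Under a constant input $v$, every solution satisfies $|x(t)-\ell(v)|\le Le^{-at}|x(0)-\ell(v)|$.*

*(iii) The Jacobians $A_v:=\partial_xf(\ell(v),v)$ and $B_v:=\partial_uf(\ell(v),v)$ satisfy $\|B_v\|\le L$ and $\|\varphi(A_v)\|\le L\|\varphi\|_K$ for every polynomial $\varphi$.*

*(iv) The initial state is within distance $L$ of $\ell(0)$.*

*The class $\mathcal P_1$ consists of the members of $\mathcal P_{1/2}$ with linear $f$. The readout map is $Q:=h\circ\ell$, and $y^*:=\min_\Omega Q$.*

**Remark 3** The condition on $A_v$ says that $K$ is an $L$-spectral set. It places the eigenvalues in $K$. It holds for normal matrices with eigenvalues in $K$ and, if $L\ge1+\sqrt2$, for all matrices with numerical range in $K$ (Crouzeix and Palencia, 2017). It extends to entire functions $\varphi$ by Taylor approximation. In particular,

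$$\|A_v\|\le Lb,\qquad \|e^{A_vt}\|\le Le^{-at}\ \ (t\ge0),\qquad \|A_v^{-1}\|\le L/a .$$

**Definition 4** *Consider $M$ units from $\mathcal P_\sigma$ with a common readout map. A controller is a causal map from their outputs to measurable inputs in $\Omega$, for which the closed loop has a unique solution on every interval $[0,t]$. It may depend measurably on a random seed. It has convergence time $\tilde T$ if, for every choice of the units, with probability at least $1/2$ all outputs satisfy*

$$|y(t)-y^*|\le\mu\quad\text{for all }t\ge\tilde T .$$

*The infimum of $\tilde T$ over all controllers is $\mathcal T_\sigma(\mu,M)$. The corresponding quantity for one unit of order at most $n$ is $\mathcal T^n_\sigma(\mu)$.*

Throughout, $\mu$ is sufficiently small. The threshold for $\mu$ and the positive constants $c,C,C_0,\dots$ depend only on $m,K,L$, and in Section 5 also on $n$. Unnumbered constants may change between occurrences. Write

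$$S:=2\sqrt{\sigma mg\Lambda}.$$

The following classical facts are needed.

**Proposition 5** *Let $k\ge1$ and let $\varphi$ be a polynomial of degree at most $k$.*

*(i) $|\varphi(z)|\le|\Phi(z)|^k\|\varphi\|_K$ for $z\notin K$.*

*(ii) $\|\varphi'\|_K\le4k^2\|\varphi\|_K/\operatorname{diam}K$.*

*(iii) There is a real polynomial $P_k$ of degree at most $k$ with $P_k(0)=1$ and $\|P_k\|_K\le Ce^{-gk}$.*

Part (i) is the Bernstein–Walsh inequality (Ransford, 1995). Part (ii) is Markov's inequality, since every point of $K$ lies on a segment in $K$ of length at least $\frac12\operatorname{diam}K$. In part (iii), $P_k$ is the normalised Faber polynomial (Kövari and Pommerenke, 1967; Beckermann and Crouzeix, 2013, Lem. 1), which is a Chebyshev polynomial when $K$ is a segment.

## 3 Analysis of rapid sampling

### 3.1 Test plants

Given an input $u$, define $X_\lambda(t)\in\mathbb C^m$, for $\operatorname{Re}\lambda<0$, and $Z(t)\in\mathbb R$ by

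$$\dot X_\lambda=\lambda(X_\lambda-u),\qquad \dot Z=-a(Z-|u|^2),$$

with zero initial values. The *test plant* with poles $\lambda_1,\dots,\lambda_N\in K$ and target $\theta\in\Omega$ has state

$$x=\begin{cases}\varepsilon\,(X_{\lambda_1},\dots,X_{\lambda_N}),&\sigma=1,\\ \varepsilon\,(X_{\lambda_1},\dots,X_{\lambda_N},X_{-a},Z),&\sigma=1/2,\end{cases}\qquad \varepsilon:=\frac1{(1+b)\sqrt{N+1+4m}},$$

where $\mathbb C^m$ is identified with $\mathbb R^{2m}$. At the equilibrium $\ell(v)$, each $X_\lambda$ equals $v$ and $Z=|v|^2$. The output is

$$h(x):=\min\{0,\ |x-\ell(\theta)|-2\mu\}.$$

The state Jacobian is constant and normal, with eigenvalues in $K$. The factor $\varepsilon$ makes $\|B_v\|$ and the Lipschitz constants in Definition 2 at most $1$. Hence the test plant lies in $\mathcal P_\sigma$, and $y^*=-2\mu$.

The state does not depend on $\theta$. Call $(t,\theta)$ a *hit* if $|x(t)-\ell(\theta)|<2\mu$, and put

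$$\rho:=2\mu/\varepsilon,\qquad E_{t,\theta}(\lambda):=X_\lambda(t)-\theta .$$

At a hit, $|E_{t,\theta}(\lambda_i)|\le\rho$ for all $i$.

**Lemma 6** *Suppose a controller has convergence time $\tilde T$ on a class containing a given test plant with target $\theta$. Let $u^0$ be its response to identically zero outputs. With probability at least $1/2$, applying $u^0$ to $M$ copies of this plant produces a hit $(t,\theta)$ with $t\le\tilde T$ on some unit.*

**PROOF.** Fix a seed for which there is no such hit. Then $u^0$ and the zero outputs solve the closed loop on $[0,\tilde T]$. By uniqueness $y(\tilde T)=0=y^*+2\mu$, so the controller fails for this seed. □

The next lemma shows that, over a short time, the input can change $E$ essentially only by a polynomial of low degree.

**Lemma 7** *Let $k\ge1$, $\theta,\theta'\in\Omega$ and $0\le t'-t\le\mu^{\sigma/k}$. If $\sigma=1/2$, assume also that $(t',\theta')$ is a hit. Then there is a vector polynomial $\Pi$ of degree at most $k$, with $\Pi(0)=\theta'-\theta$, such that*

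$$\big|E_{t,\theta}(\lambda)-e^{-\lambda(t'-t)}E_{t',\theta'}(\lambda)-\Pi(\lambda)\big|\le C\rho\quad\text{for all }\lambda\in K. \tag{1}$$

*The constant is independent of $k$, $N$ and the input.*

**PROOF.** Put $\tau:=t'-t\le1$. Variation of constants gives

$$E_{t,\theta}(\lambda)-e^{-\lambda\tau}E_{t',\theta'}(\lambda)=\theta'-\theta+\int_0^\tau\lambda e^{-\lambda s}\big(u(t+s)-\theta'\big)\,ds .$$

Define $\Pi$ by replacing $e^{-\lambda s}$ on the right with its Taylor polynomial of degree $k-1$. The error is at most

$$be^b\tau^k\int_t^{t'}|u-\theta'|\ \le\ be^b\mu^\sigma\int_t^{t'}|u-\theta'| . \tag{2}$$

Since $\mu\le\rho$, this proves (1) for $\sigma=1$.

For $\sigma=1/2$, let $H:=Z-2\langle\theta',X_{-a}\rangle+|\theta'|^2$. Then $H(0)\ge0$ and $\dot H=-a(H-|u-\theta'|^2)$. Moreover, $H$ vanishes at the equilibrium $\ell(\theta')$, so the hit gives $H(t')\le(1+2\sqrt m)\rho$. Therefore

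$$ae^{-a}\int_t^{t'}|u-\theta'|^2\le H(t')\le C\rho .$$

By the Cauchy–Schwarz inequality, (2) is at most $C\sqrt{\mu\rho}\le C\rho$. □

### 3.2 Probes

Given a positive integer $D\le1/\mu$, set

$$\delta:=\frac1{D\lceil\Lambda/(D\mu)\rceil}\in\Big[\frac\mu{2\Lambda},\frac\mu\Lambda\Big].$$

Partition $\Omega$ into cubes of side $D\delta$, called *blocks*, and each block into $D^m$ *cells* of side $\delta$. Let $w\ge\sqrt mD\delta$ be an amplitude bound. A block is *interior* if its centre is at distance at least $w$ from the boundary of $\Omega$. Every other block lies within $2w$ of a face of $\Omega$. These blocks therefore contain at most $4mw\delta^{-m}$ cells, called *boundary cells*.

A *probe* at $v$ first holds the input at $v$ for a time of at least

$$W:=a^{-1}\ln\big(L^2(1+\sqrt m)/\delta\big)\le C\Lambda .$$

It then applies a piecewise constant input $v+\upsilon(s)\in\Omega$ for $0\le s\le t_1\le1$, where $|\upsilon|\le w$. A *plain* probe has $t_1=0$. With $A:=A_v$ and $B:=B_v$, the linearised response is

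$$\xi(s):=\int_0^se^{A(s-s')}B\upsilon(s')\,ds' .$$

**Lemma 8** *Let $w$ be sufficiently small. In any succession of probes, the output is within $L\delta$ of $Q(v)$ once the hold has lasted for time $W$. At time $s$ after the hold,*

$$|y-Q(v+r)|\le L|\xi(s)+A^{-1}Br|+C\delta+Cw^2 \tag{3}$$

*whenever $|r|\le w$ and $v+r\in\Omega$. The last term is absent if $f$ is linear.*

**PROOF.** Suppose the probe starts within $L(1+\sqrt m)$ of $\ell(v)$, as the first one does. After time $W$, the deviation $z:=x-\ell(v)$ satisfies $|z|\le\delta$ for the rest of the hold. Afterwards,

$$\dot z=Az+B\upsilon+R,\qquad |R|\le\tfrac L2(|z|^2+|\upsilon|^2).$$

As long as $|z|\le2L^2(\delta+w)$, this gives

$$|z-\xi|\le L\delta+Cw^2,\qquad |\xi|\le L^2w .$$

For small $w$, these estimates keep $|z|$ strictly below $2L^2(\delta+w)$, so they hold throughout. In particular the probe ends within distance $L$ of $\ell(v)$, and the next probe starts as supposed.

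Taylor expansion of the identity $f(\ell(v+r),v+r)=0$ gives

$$|\ell(v+r)-\ell(v)+A^{-1}Br|\le Cw^2 .$$

Now (3) follows because $h$ is $L$-Lipschitz. For linear $f$, both Taylor remainders vanish. □

### 3.3 Shaped traversal of a trisection tree

Let $J$ be the largest integer with $3^{mJ}\le e^S/\Lambda^2$, and choose

$$D:=3^J,\qquad T:=e^{-S},\qquad w:=\mu^{1-\sigma}e^{-S},\qquad \Lambda':=\sigma\Lambda-S .$$

Note that $J\le C\sqrt\Lambda$ and $D\delta/w\to0$ as $\mu\to0$.

Repeated trisection along all coordinates organises a block into a tree whose leaves are its cells. For $1\le j\le J$, an edge of *level* $j$ joins a cube of side $3^j\delta$ to one of its $3^m$ children. Put

$$k_j:=\lceil j\ln3/g\rceil,$$

and let $\tau_j$ be the least multiple of $T$ that is at least $C_0e^{-\Lambda'/k_j}$. The constant $C_0$ is fixed in (4) below.

**Algorithm 1** *The shaped probe of an interior block with centre $v$.*

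*(i) Perform the hold at $v$, and start from $\upsilon=0$.*

*(ii) Traverse the tree depth first. To cross an edge of level $j$, let $\Delta$ be the displacement from the current centre to the next. Write $k=k_j$ and $\tau=\tau_j$, and define $c_0,\dots,c_k$ by*

$$\sum_{i=0}^kc_iz^{k-i}=P_k\Big(\frac{z-1}\tau\Big).$$

*Add $c_i\Delta$ to $\upsilon$ at time $i\tau$ after the start of the move, for $i=0,\dots,k$. The move ends after time $k\tau$.*

*(iii) Sample the output whenever a move ends at a leaf.*

Since $\sum_ic_i=1$, each move changes $\upsilon$ by $\Delta$. Long moves receive high-order shaping and are slow, but they are rare.

**Lemma 9** *For every plant in $\mathcal P_\sigma$, Algorithm 1 satisfies $t_1\le1$ and $|\upsilon|\le w$. Each sample is within $C\mu/\sqrt\Lambda$ of the value of $Q$ at the centre of its cell.*

**PROOF.** Since $k_j\le C\sqrt\Lambda$, one has $\tau_j\le Ce^{-c\sqrt\Lambda}$, and hence $k_j^2\tau_j\le1$.

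*Amplitude.* By Proposition 5(i) and (iii), $|P_k|\le C^k$ on the unit circle. Cauchy's estimate bounds its coefficients by $C^k$, so $\sum_i|c_i|\le(C/\tau)^k$ for any $\tau\le1$. Also $|\Delta|\le\sqrt m\,3^j\delta\le\sqrt m\,e^{gk}\delta$. Thus $C_0$ can be chosen, independently of $k$ and $\tau$, so that

$$\sum_i|c_i|\,|\Delta|\le(C_0/\tau)^k\delta . \tag{4}$$

For $\tau=\tau_j$, the right side is at most $e^{\Lambda'}\delta\le w/\Lambda$. Adding the radius of the block gives $|\upsilon|\le w$.

*Duration.* There are $3^{m(J-j+1)}$ edges of level $j$, each crossed twice, and $3^{-j}\le Ce^{-gk_j}$. Hence

$$t_1\le C\,3^{mJ}\sum_{j=1}^Jk_j\big(e^{-mgk_j-\Lambda'/k_j}+e^{-S}\big).$$

For every $k>0$,

$$mgk+\frac{\Lambda'}k\ge2\sqrt{mg\Lambda'}=S\sqrt{1-\frac S{\sigma\Lambda}}\ge S-4mg .$$

As $\sum_jk_j\le C\Lambda$, it follows that $t_1\le C/\Lambda\le1$.

*Accuracy.* A step $\Delta$ in $\upsilon$ contributes $A^{-1}(e^{At}-I)B\Delta$ to $\xi$ a time $t$ later. So a move ending at time $s_0$ contributes, at time $s\ge s_0$,

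$$-A^{-1}B\Delta+e^{A(s-s_0)}\zeta,\qquad \zeta:=P_k\Big(\frac{e^{A\tau}-I}\tau\Big)A^{-1}B\Delta . \tag{5}$$

For $\lambda\in K$, the point $(e^{\lambda\tau}-1)/\tau$ is within $b^2\tau$ of $\lambda$. Taylor's formula and Proposition 5(ii) bound $|P_k|$ at this point by

$$e^{Ck^2\tau}\|P_k\|_K\le Ce^{-gk}\le C3^{-j}.$$

Remark 3 then gives $|\zeta|\le C\delta$.

At a leaf with centre $v+r$, the first terms in (5) sum to $-A^{-1}Br$. To bound the second terms, fix a level. The two crossings of an edge, ending at times $s_0<s_0'$, have opposite vectors $\zeta$. Together they contribute at most $C\delta(s_0'-s_0)$. Within one level the intervals $[s_0,s_0']$ are disjoint, and at most one edge has been crossed exactly once. Each level therefore contributes at most $C\delta$, and

$$|\xi(s)+A^{-1}Br|\le CJ\delta\le C\mu/\sqrt\Lambda .$$

Lemma 8 completes the proof, since $w^2\le\delta$ when $\sigma=1/2$. □

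## 4 Extremum seeking in near-minimal time

**Algorithm 2** *Global extremum seeking with $M$ units.*

*(i) Apply Algorithm 1 to every interior block, and a plain probe to the centre of every boundary cell. Run the probes $M$ at a time, giving spare units arbitrary plain probes whose samples are discarded. Lengthen the holds so that each round lasts $T\lceil(W+1)/T\rceil$.*

*(ii) Apply to all units, permanently, the centre of the cell with the smallest sample.*

All switching and sampling instants are multiples of $T$, so this is a deterministic periodic sampled-data controller with a zero-order hold. The main result shows that it is optimal up to powers of $\Lambda$.

**Theorem 10** *Let Assumption 1 hold, let $\sigma\in\{1/2,1\}$, and let $S=2\sqrt{\sigma mg\Lambda}$. For all sufficiently small $\mu$ and all $M\ge1$,*

$$c\Big(1+\Lambda^{-3m/2}\,\frac{\mu^{-m}e^{-S}}M\Big)\ \le\ \mathcal T_\sigma(\mu,M)\ \le\ C\Lambda\Big(1+\Lambda^{m+2}\,\frac{\mu^{-m}e^{-S}}M\Big).$$

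*Algorithm 2 attains the upper bound, even if each sample has an additive error of magnitude at most $\mu/4$.*

**PROOF.** *Upper bound.* The number of probes required is at most

$$\delta^{-m}(3^{-mJ}+4mw)\le C\Lambda^{m+2}\mu^{-m}e^{-S},$$

and each round lasts at most $C\Lambda$. By Lemmas 8 and 9, every sample is within $\mu/4+C\mu/\sqrt\Lambda$ of the corresponding value of $Q$. Some cell centre has value at most $y^*+C\delta$. The selected centre $\hat u$ therefore satisfies

$$Q(\hat u)\le y^*+\mu/2+C\mu/\sqrt\Lambda .$$

After a further time $W$, all outputs remain within $L\delta$ of $Q(\hat u)$, and hence within $\mu$ of $y^*$.

*Lower bound.* Put $k:=\lceil\sqrt{\sigma\Lambda/(mg)}\,\rceil$ and $\tau:=\mu^{\sigma/k}$. Use test plants whose $k+1$ poles are Fekete points of $K$, that is, points maximising the product of their mutual distances. By maximality, their Lagrange basis polynomials are bounded by $1$ on $K$. By Proposition 5(i), these polynomials are bounded by $e^{gk}$ at $0$.

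Suppose one unit has hits $(t,\theta)$ and $(t',\theta')$ with $0\le t'-t\le\tau$. Lemma 7 gives $|\Pi(\lambda_i)|\le C\rho$ at every pole. Interpolating, and using $\rho\le C\sqrt k\,\mu$, yields

$$|\theta-\theta'|=|\Pi(0)|\le Ck^{3/2}e^{gk}\mu=:d .$$

Let $\Gamma\subset[1/2,1]^m$ be a grid of spacing $2d$ with $\#\Gamma\ge(4d)^{-m}$. In any time window of length $\tau$, each unit hits at most one target in $\Gamma$. By Lemma 6, the expected number of targets in $\Gamma$ hit by $u^0$ up to time $\tilde T$ is at least $\#\Gamma/2$. Thus $M(\tilde T/\tau+1)\ge\#\Gamma/2$, and

$$\tilde T+1\ge\frac cM\,k^{-3m/2}\mu^{-m}e^{-mgk-\sigma\Lambda/k}\ge\frac cM\,\Lambda^{-3m/2}\mu^{-m}e^{-S}, \tag{6}$$

because $mgk+\sigma\Lambda/k\le S+mg$.

Finally, $|X_{\lambda_1}(t)|\le b\sqrt m\,t$, whereas $|\theta|\ge\sqrt m/2$ on $\Gamma$. For small $\mu$, no target in $\Gamma$ is therefore hit before time $1/(4b)$. Hence $\tilde T\ge1/(4b)$, which together with (6) proves the claim. □

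**Remark 11** For each $\mu$, the lower bound uses a single vector field, which is polynomial of degree at most two. It therefore holds even if $f$ and the initial state are disclosed to the controller. In the worst case, ignorance of the dynamics costs at most a power of $\Lambda$. By contrast, one quadratic term reduces $S$ by the factor $\sqrt2$, because it records the energy of the shaping signal.

**Remark 12** A vanishing sampling period is essential. Consider one linear test plant with a single pole, and a grid of targets of spacing $2\rho$. At any instant at most one target is hit. A controller that reads the output with period $T$ can succeed only if $u^0$ hits the target at a sampling instant or at $\tilde T$. Hence $\tilde T/T+2\ge c\mu^{-m}$. No scheme with a waiting time bounded away from zero attains the rate in Theorem 10, whatever optimisation algorithm it uses.

## 5 Extension to plants of bounded order

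The test plants in Theorem 10 have order proportional to $\sqrt\Lambda$. This section considers one unit of order at most $n$. Constants may now depend on $n$.

### 5.1 Unknown poles

With fixed poles, the preceding argument limits the gain in the exponent to $O(1/n)$. Random poles give a much stronger bound. The idea is that a typical hit must make $E$ small on a neighbourhood of most poles, so that each pole acts as many interpolation nodes.

**Lemma 13** *Let $N:=\lfloor n/(16m)\rfloor\ge2$ and $J:=\lceil\log_2N\rceil$. Then*

$$\mathcal T_1^n(\mu)+1\ge c\,\mu^{-m+(2m(J+1)+1)/N^2}.$$

**PROOF.** Fix a segment $\Sigma\subset K$ of positive length at most $a/2$, and disjoint closed subsegments $I_1,\dots,I_{8N}$ of positive length. Draw $\lambda_i$ uniformly from $I_i$, independently of each other and of the seed. The linear test plant with these poles has order $16mN\le n$, and $\rho\le C\mu$.

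Fix the seed and apply the input $u^0$ of Lemma 6. The functions $E_{t,\theta}$ then do not depend on the poles. Split the indices into two groups of size $4N$, and set

$$\alpha:=2/N^2,\qquad \tau_j:=\mu^{1/(2^jN)},\qquad \rho_j:=(C_1\mu^{-\alpha})^j\rho,$$

where $C_1\ge1$ is chosen below. Let $s_0:=0$ and $s_j:=\mu^{\alpha/2^j}$ for $j\ge1$. Restrict targets to a grid $\Gamma\subset\Omega$ of spacing $\rho_{J+1}$, with $\#\Gamma\ge\rho_{J+1}^{-m}$.

Call $(t,\theta)$ *$j$-flat on a group $G$* if, for at least $3N$ indices $i\in G$,

$$|E_{t,\theta}(\lambda)|\le\rho_j\quad\text{for all }\lambda\in I_i\text{ with }|\lambda-\lambda_i|\le s_j .$$

Every hit is $0$-flat on both groups.

*Step 1: nearby flat pairs almost coincide.* Let $j\le J$. Suppose $(t,\theta)$ and $(t',\theta')$ are $j$-flat on the same group, and $|t-t'|\le\tau_j$. The claim is that

$$\theta=\theta',\qquad |E_{t,\theta}|\le e^b|E_{t',\theta'}|+C_2\rho_j\mu^{-\alpha}\ \text{ on }K, \tag{7}$$

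with $C_2$ independent of $C_1$.

At least $2N$ indices serve both pairs. In each of the corresponding neighbourhoods, choose $2^j$ points spaced $s_j/2^j$ apart; for $j=0$, take the pole itself. The polynomial $\Pi$ of Lemma 7 has degree at most $2^jN$ and is bounded by $C\rho_j$ at these $2^{j+1}N$ nodes.

Distinct segments $I_i$ are separated by a constant. The Lagrange basis polynomials are therefore bounded on $K\cup\{0\}$ by $C$ if $j=0$, and by $Cs_j^{-(2^j-1)}\le C\mu^{-\alpha}$ otherwise. Thus $|\Pi|\le C\rho_j\mu^{-\alpha}$ on $K\cup\{0\}$. For large $C_1$, this makes $|\theta-\theta'|$ smaller than the grid spacing. The inequality in (7) follows from (1), in either order of the two times.

*Step 2: flatness usually improves.* Fix $j<J$, a time window of length $\tau_j$, and a group $G$. Let $G'$ be the other group. Call this triple *exceptional* if the window contains a hit that is $j$-flat on $G$ but not $(j+1)$-flat on $G'$. The claim is that

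$$\Pr(\text{exceptional})\le C\Lambda^N\tau_j . \tag{8}$$

Condition on the poles in $G$. If the window contains no pair that is $j$-flat on $G$, the triple is not exceptional. Otherwise fix one such pair, without reference to the poles in $G'$, and denote its function by $E_*$.

Put $\eta:=(e^b+C_2)\rho_j\mu^{-\alpha}$, and take $C_1\ge C_2+3e^b(e^b+C_2)$. If the triple is exceptional, then (7), used in both directions, shows that at least $N$ indices $i\in G'$ satisfy

$$|E_*(\lambda_i)|\le\eta,\qquad |E_*(\lambda)|>3\eta\ \text{ for some }\lambda\in I_i\text{ with }|\lambda-\lambda_i|\le s_{j+1}. \tag{9}$$

Now $X_\lambda(t)$ is holomorphic in $\lambda$, and $|X_\lambda(t)|\le\sqrt m\,|\lambda|/|\operatorname{Re}\lambda|$. So $E_*$ is bounded by a constant on the disc of radius $a/2$ about the midpoint of $\Sigma$. Truncating its Taylor series gives a polynomial $\varphi$ of degree at most $C\Lambda$ with $|E_*-\varphi|\le\mu\le\eta$ on $\Sigma$.

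Along $\Sigma$, the function $|\varphi|^2-4\eta^2$ is a real polynomial in arc length, of degree at most $C\Lambda$. Under (9), it is not identically zero and has a zero within $s_{j+1}$ of $\lambda_i$. Hence (9) has conditional probability at most $C\Lambda s_{j+1}$, independently for each $i\in G'$. The probability that it holds for at least $N$ indices is at most $C(\Lambda s_{j+1})^N$. Since $s_{j+1}^N=\tau_j$, this proves (8).

*Step 3: counting targets.* For each $j\le J$, cover $[0,\tilde T]$ by at most $(\tilde T+1)/\tau_j$ windows of length $\tau_j$. By (8), the expected total number of exceptional triples is at most $C\Lambda^N(\tilde T+1)$.

Every hit either makes some triple exceptional or is $J$-flat on both groups. By (7), each exceptional triple accounts for at most one target. Likewise, the $J$-flat hits account for at most one target per window of length $\tau_J$. Averaging over the seed and applying Lemma 6 gives

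$$\tfrac12\rho_{J+1}^{-m}\le(\tilde T+1)\big(C\Lambda^N+\tau_J^{-1}\big)\le C(\tilde T+1)\mu^{-1/N^2}.$$

The result follows from $\rho_{J+1}\le C\mu^{1-\alpha(J+1)}$. □

### 5.2 A hierarchy of models

By Lemma 8, a steady-state sample at $v+r$ is obtained whenever $\xi$ is close to $-A^{-1}Br$. The controller below runs through a list of polynomial approximations to $-A^{-1}$. The list is arranged so that consecutive entries usually differ by a polynomial of low degree, which can be realised quickly.

Set

$$q:=\lceil\sqrt n\,\rceil,\qquad \beta:=\frac{\ln n}{16n^2},\qquad \epsilon_j:=\mu^{1/(8jn^2)},\qquad \omega_j:=\prod_{i=j+1}^q\epsilon_i .$$

The $\epsilon_j$ increase with $j$, and $\omega_q=1$. Also $\omega_0\le\mu^\beta$, because $\sum_{j\le q}1/j\ge\frac12\ln n$.

Let $\mathcal X$ be the compact set of real monic polynomials of degree $n$ with all zeros in $K$. For $1\le j\le q$, take an $\epsilon_j$-net $\mathcal N_j\subset\mathcal X$ in the norm $\|\cdot\|_1$, with at most $C\epsilon_j^{-n}$ elements.

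Form a tree whose nodes of level $j$ are the elements of $\mathcal N_j$. The nodes of level $q$ are children of a root. For $j<q$, the parent of $\chi\in\mathcal N_j$ is a nearest element of $\mathcal N_{j+1}$.

Label the root with the zero polynomial. If the parent of $\chi\in\mathcal N_j$ has label $p^+$, label $\chi$ with the unique real polynomial $p_\chi$ such that

$$\deg(p_\chi-p^+)<jn\qquad\text{and}\qquad \chi^j\text{ divides }1+zp_\chi(z).$$

This label exists because $\chi(0)\ne0$, so that $z$ is invertible modulo $\chi^j$.

**Lemma 14** *All labels have degree less than $qn$ and satisfy $\|p_\chi\|_1\le C$. For every Jacobian $A=A_v$ of a plant in $\mathcal P_{1/2}$ of order at most $n$, some $\chi\in\mathcal N_1$ satisfies*

$$\|I+Ap_\chi(A)\|\le C\mu^\beta .$$

**PROOF.** For $\chi\in\mathcal X$, every polynomial $F$ has a unique decomposition

$$F=zV+\chi^jU,\qquad \deg V<jn. \tag{10}$$

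On polynomials of bounded degree, the linear maps $F\mapsto V$ and $F\mapsto U$ depend continuously on $\chi$. They are thus uniformly bounded over $\mathcal X$. This gives the first assertion.

Next, downward induction on $j$ shows that each $\chi\in\mathcal N_j$ admits a representation

$$1+zp_\chi=\sum_{s=j}^q\chi^sU_s,\qquad \|U_s\|_1\le C\omega_s,\quad \deg U_s\le C. \tag{11}$$

For $j=q$, apply (10) to $F=1$. For $j<q$, write the parent of $\chi$ as $\chi+\psi$ with $\|\psi\|_1\le\epsilon_{j+1}$, and expand the parent's representation binomially. In a term $\binom si\chi^i\psi^{s-i}U_s$, the factor multiplying $\chi^i$ has norm at most

$$C\epsilon_{j+1}^{s-i}\,\omega_s\le C\omega_{\max\{i,j\}} .$$

The terms with $i\ge j$ already have the form required in (11). The remaining terms sum to a polynomial $F$ with $\|F\|_1\le C\omega_j$. Decompose it by (10). Then $p_\chi=p^+-V$, and passing from $p^+$ to $p_\chi$ replaces $F$ with $\chi^jU$, where $\|U\|_1\le C\omega_j$. This proves (11).

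Multiply the characteristic polynomial of $A$ by a power of $z+a$ to obtain an element of $\mathcal X$. This element annihilates $A$, so a nearest $\chi\in\mathcal N_1$ satisfies $\|\chi(A)\|\le C\epsilon_1$. By (11),

$$\|I+Ap_\chi(A)\|\le C\sum_{s=1}^q\epsilon_1^s\omega_s\le C\omega_0\le C\mu^\beta.\qquad\square$$

For a real polynomial $p$ of degree less than $k$ and a vector $r\in\mathbb R^m$, define the *pulse for $(p,r)$ with step $\tau$* as follows. It gives $\upsilon$ the values $\upsilon_0,\dots,\upsilon_{k-1}$ on consecutive intervals of length $\tau$, where

$$\sum_{i=0}^{k-1}\upsilon_iz^{k-1-i}=\frac1\tau\,p\Big(\frac{z-1}\tau\Big)r .$$

Suppose $k$ and $\|p\|_1$ are bounded by constants and $\tau\le1$. Then the pulse has amplitude at most $C\tau^{-k}|r|$, and it takes $\xi$ to

$$e^{Ak\tau}\xi+p\Big(\frac{e^{A\tau}-I}\tau\Big)\Big(\frac1\tau\int_0^\tau e^{As}ds\Big)Br=e^{Ak\tau}\xi+p(A)Br+O(\tau|r|). \tag{12}$$

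Use the blocks and cells of Section 3.2 with $D:=\lfloor\mu^{-\beta}\rfloor$ and $w:=\mu^{2/3}$. In addition, divide $\Omega$ into $D^m$ cubes of side $1/D$, called *regions*. Assign each interior block, with its cells, to a region containing its centre.

**Algorithm 3** *Global extremum seeking for plants of order at most $n$.*

*(i) Make one probe at the centre $v$ of each interior block. After the hold, take each cell centre $v+r$ of the block in turn, and traverse the model tree depth first, from the root back to the root.*

*(ii) When the traversal passes between a node of level $j$ and its parent, changing the label from $p$ to $p'$, apply the pulse for $(p'-p,r)$ with $k=jn$ and $\tau=\mu^{1/(4jn)}$. On reaching $\chi\in\mathcal N_1$, record the output as the $\chi$-sample of the cell.*

*(iii) For each region containing interior blocks and each $\chi\in\mathcal N_1$, retain the cell with the smallest $\chi$-sample.*

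*(iv) Apply plain probes at the centres of all retained cells and boundary cells. Hold permanently the centre whose plain probe gives the smallest sample.*

**Theorem 15** *Let Assumption 1 hold. There are positive constants $c_m$, $C_m$ and $n_m$, depending only on $m$, such that for $n\ge n_m$, $\sigma\in\{1/2,1\}$ and all $\mu$ below a threshold depending on $m,K,L,n$,*

$$\mu^{-m+C_mn^{-2}\ln n}\ \le\ \mathcal T_\sigma^n(\mu)\ \le\ \mu^{-m+c_mn^{-2}\ln n}.$$

*Algorithm 3 attains the upper bound with $c_m=m/17$.*

**PROOF.** Since $\mathcal P_1\subset\mathcal P_{1/2}$, Lemma 13 gives the lower bound for both classes. For the upper bound, take $n_m\ge2$ so large that $(m+1)\beta\le1/(8qn)$ for all $n\ge n_m$.

The pulses have amplitude at most $C\mu^{-1/4}D\delta\le w$. Their total duration in one probe satisfies

$$t_1\le CD^m\sum_{j=1}^q\epsilon_j^{-n}\mu^{1/(4jn)}\le CD^m\mu^{1/(8qn)}\le C/D\le1 .$$

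Lemma 8 therefore applies, and $w^2\le\delta$.

Let $p$ denote the current label, and consider the error $\xi-p(A)Br$. It is initially zero. It is unaffected by a change of $r$, which occurs only at the root, where $p=0$. By (12), each pulse multiplies it by $e^{Ak\tau}$ and adds $O(\tau D\delta)$. Since $\|e^{At}\|\le L$, its norm at the end of every pulse is at most $CD\delta t_1\le C\delta$. By (3), the $\chi$-sample of a cell thus differs from $Q(v+r)$ by at most

$$C\delta\big(1+D\|I+A_vp_\chi(A_v)\|\big). \tag{13}$$

Fix a region, and choose $\chi$ by Lemma 14 for the centre of one of its blocks. Definition 2 makes $A_v$ Lipschitz in $v$. Hence $\|I+A_vp_\chi(A_v)\|\le C/D$ for all blocks of the region. For this $\chi$, the bound (13) is at most $C\delta$ throughout the region. One retained cell therefore minimises $Q$ over the cell centres of the region to within $C\delta$.

Plain probes have error at most $L\delta$. So the input selected in step (iv) has value at most $y^*+C\delta$. After a further time $W$, the output stays within $\mu$ of $y^*$.

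The number of probes is at most

$$(D\delta)^{-m}+4mw\delta^{-m}+CD^m\epsilon_1^{-n}\le C\Lambda^m\mu^{-m+m\beta},$$

and each lasts at most $C\Lambda$. Since $m\beta=\frac m{16}n^{-2}\ln n$, the stated bound follows for small $\mu$. □

## 6 Examples

### 6.1 Real poles

For $K=[-b,-a]$ and $\kappa:=b/a>1$, the Joukowski map gives

$$g=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Take two inputs and $K=[-4,-1]$, so that $g=\ln3$. Table 1 lists the resulting single-unit times for unrestricted order. Its last two entries are optimal up to powers of $\Lambda$.

Table 1. Worst-case convergence times for $m=2$ and $K=[-4,-1]$.

| Controller | Plants | Time |
|---|---|---|
| Sampling period bounded away from zero | $\mathcal P_{1/2}$ or $\mathcal P_1$ | at least $c\mu^{-2}$ |
| Algorithm 2 | $\mathcal P_{1/2}$ | $\mu^{-2}\exp(-2\sqrt{\Lambda\ln3})$ |
| Algorithm 2 | $\mathcal P_1$ | $\mu^{-2}\exp(-2\sqrt{2\Lambda\ln3})$ |

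### 6.2 Contracting plants

Suppose the state Jacobian has norm at most $b$ and symmetric part at most $-aI$, where $0<a<b$. Its numerical range then lies in

$$K=\{z:\operatorname{Re}z\le-a,\ |z|\le b\},$$

and Remark 3 applies when $L\ge1+\sqrt2$. With $\vartheta:=\arccos(a/b)$, the conformal map of this set gives (Beckermann, 2005; Beckermann and Crouzeix, 2013, Sec. 3)

$$e^{-g}=2\sin\frac{\pi\vartheta}{4\pi-2\vartheta}.$$

The sampling period of Algorithm 2 is thus an explicit function of $\mu$, $m$, $\sigma$ and the ratio $a/b$.

## 7 Concluding remarks

For the plants of Definition 2, the optimal worst-case time of global extremum seeking has been determined up to logarithmic factors, for any number of units. For a single unit of large bounded order $n$, the best possible reduction of the exponent $m$ is of order $n^{-2}\ln n$. The results are asymptotic, and the logarithmic factors may outweigh the gains at moderate accuracy. Open questions include the exact power of $\Lambda$ in Theorem 10, the leading constant in Theorem 15, and whether shaped probes can be combined with the adaptive selection rule of DIRECT to give instance-dependent rates.
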